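# Compressive PCA beyond the Squared Loss: Optimal Guarantees from Finitely Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive PCA learns a $k$-dimensional subspace from a *sketch*, a finite vector of generalized moments. For every data distribution, its risk is within a constant factor of the optimal risk $\mathcal R^\star$. We ask what survives when the squared distance to the subspace is replaced by its $p$-th power. For all $p>0$ and all $k$, we determine exactly which guarantees of the form $K(\mathcal R^\star)^\gamma$ a finite sketch can meet, allowing arbitrary Borel features and arbitrary learning procedures. A constant factor is possible if and only if $k=1$, or $k=2$ and $p>1$, or $p$ is an even integer. For $k\ge3$ and $p<2$, the best exponent is $p/2$, which ordinary compressive PCA already attains. For robust PCA ($p=1$), improving the resulting square-root term by a sufficiently large polynomial factor in $k$ requires exponentially many moments. The main tool is a rigidity theorem: in any finite-dimensional space of Borel functions on the plane, orders of vanishing along a generic line are integers.

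## 1 Introduction

A training collection that is too large to store can still be averaged. In the compressive statistical learning framework of Gribonval, Blanchard, Keriven and Traonmilin [1], one fixes a feature function, records only its mean over the data, and learns from this sketch. Their first illustration, PCA in $\mathbb R^d$, has a strong guarantee. A single feature function with $O(kd)$ components gives a constant-factor approximation for all distributions at once, however close they are to a subspace.

PCA is the case $p=2$ of a family of *compression-type tasks* [1, Definition 3.1], whose loss is the $p$-th power of the distance to a subspace. The case $p=1$ is a standard robust version of PCA. For general compression-type tasks, the bias bounds of [1, Lemma 3.4] involve a power of the optimal risk. This leads to our question:

> For each $p$ and $k$, which powers of the optimal risk can a finite sketch guarantee?

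### 1.1 Inspiration from ordinary compressive PCA

Take data in the unit ball and $p=1$, and run ordinary compressive PCA. Indexing risks by their exponent, Jensen's inequality gives
$$\mathcal R_1(\pi,\hat h)\le \mathcal R_2(\pi,\hat h)^{1/2}\le K\,\mathcal R_2^\star(\pi)^{1/2}\le K\,\mathcal R_1^\star(\pi)^{1/2}.\tag{1}$$
The square root has a simple cause. Second moments do not distinguish a mass $R$ at distance $1$ from a mass $1$ at distance $\sqrt R$. One would expect features designed for the task to do better. We show that they do for lines and planes, and that they cannot once $k\ge3$.

### 1.2 Contributions

- We give the **complete list of achievable exponents**, endpoints included (Theorem 2.2).
- We construct **feature functions** attaining them. For $p\le2$ and fixed $k$, the sketch size is linear in $d$.
- We prove a **normal form for arbitrary Borel features** near a generic line (Theorem 4.4).
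- For $p=1$, we show that a factor $C$ with additive error $\varepsilon$ needs a **sketch size** $(C\varepsilon)^{-k+O(1)}$, up to factors depending on $k$ and $d$ (Theorem 5.1).

### 1.3 Related work

**Compressive learning.** The closest result is the case $p=2$ in [1, Theorem 4.1]. Later work established restricted isometry properties for clustering and mixtures [2, 3], and a Hölder version of the lower restricted isometry property (LRIP) [4]. These give sufficient conditions for learning. Their failure does not exclude other features or other decoders.

**Subspace approximation.** Coresets and randomized sketches approximate the $p$-th power objective well [5, 6, 7]. They depend on the data, or succeed with high probability on each fixed dataset. As in [1], we require one fixed list of moments to serve every distribution.

**Even exponents.** Li, Wang and Woodruff [8] showed that even integers are exceptional for the number of bits needed to estimate $\|Ax\|_p$ within $1+\varepsilon$. That dichotomy appears as $\varepsilon\to0$, and constant factors have small summaries for every $p$. Ours holds for every constant factor, and has exceptions at $k=1,2$.

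**Lower bounds for linear summaries.** Packing arguments give lower bounds for $k$-median sketches [9]. Exponential bounds on non-adaptive statistical queries are known for additive error in learning linear models [10]. Matching polynomial moments has been used in robust subspace recovery [11]. We know of no earlier result on the optimal exponent for $p\neq2$.

**Origins of the techniques.** Grouping lacunary scales by residue class is Assouad's device for snowflake embeddings [12]. Our duality argument is a version of the null space property [13]. Deriving smoothness from a functional equation follows the philosophy of Járai [14]. The regularity of averages at a prescribed inner product is central to Lafforgue's work [15], and bounding rank through factorization norms is standard [16].

### 1.4 Outline

Section 2 states the main theorem. Sections 3 and 4 describe its positive and negative halves. Section 5 treats sketch sizes for robust PCA, and Section 6 concludes. The proofs are in the Appendix.

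## 2 Learning a subspace from a sketch

### 2.1 The learning task

Let $\mathcal Z$ be the closed Euclidean unit ball of $\mathbb R^d$. The hypotheses are the linear subspaces $h$ of dimension $k$, where $1\le k<d$. For $p>0$ put
$$\ell_p(x,h)=\operatorname{dist}(x,h)^p,\qquad \mathcal R_p(\pi,h)=\mathbb E_{X\sim\pi}\,\ell_p(X,h),\qquad \mathcal R_p^\star(\pi)=\min_h\mathcal R_p(\pi,h).$$
We also use the first two notations for subspaces of other dimensions.

A *feature function* is any Borel map $\Phi:\mathcal Z\to\mathbb R^m$. Its sketching operator is $\mathcal A(\pi)=\mathbb E_\pi\Phi(X)$. A *learning procedure* is any map $\mathtt{Learn}$ from $\mathbb R^m$ to hypotheses.

**Definition 2.1.** An exponent $\gamma\in(0,1]$ is *achievable* for $(p,k,d)$ if there are $m$, $\Phi$, $\mathtt{Learn}$ and $K<\infty$ such that every finitely supported distribution $\pi$ on $\mathcal Z$ satisfies
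$$\mathcal R_p\big(\pi,\mathtt{Learn}(\mathcal A(\pi))\big)\le K\,\mathcal R_p^\star(\pi)^\gamma.\tag{2}$$

The weights of $\pi$ are real numbers. A guarantee for empirical distributions that tolerates small errors in the sketch, as (5) below does, extends to real weights by continuity.

### 2.2 Optimal learning guarantees

Let $a=p-2\lfloor p/2\rfloor\in[0,2)$ and define
$$\gamma(p)=1-\frac{a(2-a)}{2p}.\tag{3}$$
Our learning procedure minimizes the following proxy for the risk, where $\tau$ ranges over distributions on $\mathcal Z$:
$$\mathsf R(\mathbf y,h)=\inf_\tau\big\{\mathcal R_p(\tau,h)+\|\mathcal A(\tau)-\mathbf y\|_2\big\}.\tag{4}$$

**Theorem 2.2.** *For all $p>0$ and $1\le k<d$, the achievable exponents are exactly the following.*

| | $p\le1$ | $p>1$ |
|---|---|---|
| $k=1$ | $\gamma\le1$ | $\gamma\le1$ |
| $k=2$ | $\gamma<p$ | $\gamma\le1$ |
| $k\ge3$ | $\gamma\le\gamma(p)$ | $\gamma\le\gamma(p)$ |

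*For each achievable $\gamma$ there are $K=K(p,k,\gamma)$ and a bounded feature function with $m\le Kd^{\lceil p/2\rceil}$ with the following property. For every distribution $\pi$ on $\mathcal Z$ and every $\mathbf y\in\mathbb R^m$, any minimizer $\hat h$ of (4) satisfies*
$$\mathcal R_p(\pi,\hat h)\le K\big(\mathcal R_p^\star(\pi)+\|\mathcal A(\pi)-\mathbf y\|_2\big)^\gamma.\tag{5}$$

**Discussion.**

- **Optimality of ordinary PCA.** For $p\le2$ we have $\gamma(p)=p/2$. When $k\ge3$, no finite sketch improves the exponent obtained as in (1).
- **Larger exponents.** The function $\gamma(p)$ equals $1$ exactly at the even integers. For example, $\gamma(3)=5/6$ and $\gamma(5)=9/10$.
- **Planes.** For $k=2$ and $p=1$, every exponent below $1$ is achievable, but a constant factor is not.
- **Sampling error.** If $\mathbf y$ is the sketch of $n$ i.i.d. samples, then $\|\mathcal A(\pi)-\mathbf y\|_2$ is of order $n^{-1/2}$, since $\Phi$ is bounded.
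- **Random features.** The impossibility statements apply to every draw of a random feature function.

## 3 Task-driven feature functions

We use a one-sided substitute for the LRIP.

**Definition 3.1.** The function $\Phi$ *certifies the exponent $r$* with constant $K$ if, for all hypotheses $h,h'$, there is $v$ with $\|v\|\le K$ and
$$\ell_r(x,h')-K\ell_r(x,h)\le\langle v,\Phi(x)\rangle\le K\ell_r(x,h')\qquad\text{for all }x.\tag{6}$$

Integrating the left inequality against $\pi$ and the right one against $\tau$ gives
$$\mathcal R_r(\pi,h')\le K\big(\mathcal R_r(\pi,h)+\mathcal R_r(\tau,h')+\|\mathcal A(\pi)-\mathcal A(\tau)\|\big).\tag{7}$$

Polynomials certify even exponents. The other cases rest on a property of dimension two: every signed power of the inner product is within a constant factor of a finite-rank kernel. Write $[s]^\alpha=\operatorname{sign}(s)|s|^\alpha$.

**Lemma 3.2.** *For each $\alpha>0$ there are $M,K$ and Borel maps $\psi,\psi':\mathbb R^2\to\mathbb R^M$, with $\|\psi(z)\|,\|\psi'(z)\|\le K\|z\|^\alpha$, such that*
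$$g_\alpha(z,b):=\langle\psi(z),\psi'(b)\rangle=\kappa(z,b)\,[\langle z,b\rangle]^\alpha,\qquad 1\le\kappa(z,b)\le K.$$

For lines, the square of this kernel approximates the loss. For planes, the kernel serves as an instrumental variable: it multiplies a linear residual, so it needs to depend on only two coordinates.

**Lemma 3.3.** *Suppose that $k=1$ and $r>0$, or that $k=2$ and $r>1$, or that $r$ is a positive even integer. Then some bounded $\Phi$ with $m\le Kd^{\max(1,r/2)}$ certifies $r$, with a constant $K=K(r,k)$.*

## 4 Limits of arbitrary feature functions

### 4.1 From learning to approximation of the loss

A *flag* is a pair of subspaces $q\subset h\subset\mathbb R^{k+1}$ of dimensions $k-1$ and $k$. We identify $\mathbb R^{k+1}$ with a subspace of $\mathbb R^d$.

**Definition 4.1.** For $R,T>0$, a flag is *$(R,T)$-ambiguous* if there are finitely supported distributions $\pi,\pi'$ on $\mathcal Z\cap h$ with
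$$\mathcal A(\pi)=\mathcal A(\pi'),\qquad \mathcal R_p(\pi',q)\le R,\qquad \mathcal R_p(\pi,q)\ge T.$$

Two ambiguous flags with the same $q$ leave the learner unable to decide which direction to add to $q$.

**Lemma 4.2.** *Let $k\ge2$, and let $(q,h_0)\ne(q,h_1)$ be $(R,T)$-ambiguous. For any learning procedure there is a finitely supported $\mu$ with*
$$\mathcal R_p^\star(\mu)\le R,\qquad \mathcal R_p\big(\mu,\mathtt{Learn}(\mathcal A(\mu))\big)\ge cT,$$
*where $c>0$ depends only on $p,k,h_0,h_1$. If $p=1$ and the normals of $h_0,h_1$ are orthogonal, one can take $c=1/(13k)$.*

**Lemma 4.3.** *If $(q,h)$ is not $(R,T)$-ambiguous, then some linear combination $f$ of $1,\Phi_1,\dots,\Phi_m$ satisfies*
$$\ell_p(x,q)-T\le f(x)\le (T/R)\,\ell_p(x,q)\qquad\text{on }\mathcal Z\cap h.\tag{8}$$

### 4.2 Orders of vanishing along a generic line

When $k=3$, the subspace $q$ is a line in the projective plane of $h$. We use affine coordinates. A point $z=(z_1,z_2)$ lies on the line $w=(w_1,w_2)$ when
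$$t(z,w):=z_2-w_1z_1-w_2=0.$$
We identify $w$ with its set of points.

**Theorem 4.4.** *Let $\varphi:\mathbb R^2\to\mathbb R^M$ be Borel and let $N\ge1$. For every line $w$ outside a meager set, there exist*

- *an open disc $U$ centered on $w$, and a dense subset $D\subset U$ with $D\cap w$ dense in $U\cap w$,*
- *an orthogonal decomposition $\mathbb R^M=V_0\oplus\dots\oplus V_N$,*
- *bounded continuous maps $\varphi_j:D\to V_j$,*

*such that*
$$\varphi(z)=\sum_{j=0}^Nt(z,w)^j\varphi_j(z)\ \text{ on }D,\qquad \operatorname{span}\varphi_j(D\cap w)=V_j\ \text{ for }j<N.\tag{9}$$

The maps $\varphi_j$ may be nowhere differentiable, but the orders of vanishing along $w$ are integers. Lemma 3.2 shows that nothing similar holds at points of the real line. The theorem has the following consequence for (8).

**Lemma 4.5.** *Let $\gamma(p)<\gamma<1$, $N=p-a+2$ and $K\ge1$. Take $w,D$ as in Theorem 4.4. For all sufficiently small $R>0$, no $v\in\mathbb R^M$ satisfies*
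$$K^{-1}|t(z,w)|^p-R^\gamma\le\langle v,\varphi(z)\rangle\le KR^{\gamma-1}|t(z,w)|^p\qquad\text{on }D.\tag{10}$$

Thus generic flags are $(R,R^\gamma)$-ambiguous, and Lemma 4.2 gives the negative result for $k\ge3$. The case $k=2$, $p\le1$ uses Theorem 4.4 with $N=1$.

## 5 Illustration with robust PCA

Theorem 2.2 fixes the sketch and lets the optimal risk tend to zero. For $p=1$ we can also quantify the cost of a given accuracy. For $C\ge1$ and $\varepsilon>0$, let $m^\star(C,\varepsilon)$ be the least sketch size that allows
$$\mathcal R_1\big(\pi,\mathtt{Learn}(\mathcal A(\pi))\big)\le C\,\mathcal R_1^\star(\pi)+\varepsilon\tag{11}$$
for all finitely supported $\pi$ on $\mathcal Z$.

**Theorem 5.1.** *There is a universal constant $c>0$ such that, for $8\le k<d$,*
$$m^\star(C,\varepsilon)+1\ge\Big(\frac{c}{k^3C\varepsilon}\Big)^{k-5}.$$
*Conversely, there is $K=K(k)$ such that $m^\star(C,\varepsilon)\le Kd\,(C\varepsilon)^{-k}$ whenever $C\ge K$ and $C\varepsilon\le1$.*

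**Discussion.**

- **Comparison with ordinary PCA.** Since $K\sqrt R\le CR+K^2/(4C)$, inequality (1) reaches $C\varepsilon=O(1)$ with $O(kd)$ moments. Reaching $C\varepsilon=c/(2k^3)$ takes at least $2^{k-5}-1$.
- **The square-root term.** By the same inequality, a guarantee $C\mathcal R_1^\star+\kappa\sqrt{\mathcal R_1^\star}$ forces $m+1\ge(2c/(k^3\kappa^2))^{k-5}$, however large $C$ is.

## 6 Conclusion and perspectives

The constant-factor guarantee of compressive PCA extends to all exponents for lines, and to all $p>1$ for planes. For $k\ge3$, polynomial moments of the two nearest even degrees give the best possible power of the optimal risk.

**Tractable learning?** We make no claim that (4) can be minimized efficiently. We have not optimized the dependence of the constants on $k$, nor the power of $d$ when $p>2$.

**Rates in small dimension?** Theorem 4.4 relies on Baire category and gives no rate in $m$. A version of Theorem 5.1 for small $k$, and its exact exponent for large $k$, remain open.

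# Appendix

## A Notations and classical results

The letters $K,c$ denote positive constants that may change from line to line. Unmarked norms are Euclidean. We use the following facts.

**(A1)** A Borel map on $\mathbb R^2$ has a continuous restriction to some dense $G_\delta$ set. Analytic sets have the Baire property and are universally measurable [17, 8.38, 21.6, 21.10].

**(A2)** (Kuratowski–Ulam) A set with the Baire property in a product of Polish spaces is comeager if and only if comeager many of its sections are comeager [17, 8.41]. This applies locally to fibre bundles.

**(A3)** For $s>0$, the space $H^s\cap L^\infty$ is an algebra, stable under composition with smooth functions vanishing at $0$ [18, Section 2.8]. Hence continuous $H^s_{\rm loc}$ functions are closed under products, and under quotients with nonvanishing denominator.

**(A4)** (Chevet–Gordon) A standard Gaussian $n\times d$ matrix satisfies $\mathbb E\|G\|_{\ell_2\to\ell_r}\le\sqrt d+K_rn^{1/r}$ for $r\ge2$ [19].

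**(A5)** (John) Every $M$-dimensional normed space $X$ has a Euclidean norm $|\cdot|$ with $\|\cdot\|_X\le|\cdot|\le\sqrt M\|\cdot\|_X$.

A family of subspaces $E(w)\subset\mathbb R^M$ is *lower semicontinuous* (l.s.c.) if, whenever $w_n\to w$, every vector of $E(w)$ is a limit of vectors of $E(w_n)$. Its dimension is then lower semicontinuous, and its orthogonal projector is continuous on any set where the dimension is constant.

## B Proof of the positive part of Theorem 2.2

### B.1 Proof of Lemma 3.2

Odd powers of a kernel as in the lemma are again such kernels, so we may assume $\alpha<1$. Put $\beta=\alpha/3$. For $\rho>1$, an integer $L$ and $0\le l<L$, define
$$W_l(u)=\sum_{n\in l+L\mathbb Z}\rho^{-n\beta}\big(e^{i\rho^nu}-1\big),$$
$$\Gamma(u,u')=\operatorname{Im}\sum_{l}\big(W_l(u)-W_l(u')\big)^2\ \overline{\big(W_l(2u)-W_l(2u')\big)}.$$
The series converge locally uniformly. So $\Gamma$ is a finite sum of products of a continuous function of $u$ and a continuous function of $u'$.

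Let $\delta=u-u'\ne0$ and $\tau_n=\rho^n|\delta|$. In each of the three differences, the term of index $n$ has modulus at most $2|\delta|^\beta\min(\tau_n,\tau_n^{-1})^\beta$. Expand the triple product. When the three indices coincide the phases cancel, and these terms contribute
$$8[\delta]^\alpha\sum_{n\in\mathbb Z}F(\tau_n),\qquad F(\tau)=\tau^{-\alpha}\sin^2(\tau/2)\sin\tau.$$
Since $\sin^2(\tau/2)\sin\tau=\frac12\sin\tau-\frac14\sin2\tau$,
$$\int_0^\infty F(\tau)\frac{d\tau}\tau=\frac{2-2^\alpha}4\int_0^\infty\tau^{-1-\alpha}\sin\tau\,d\tau>0.$$
The function $F$ is continuous and bounded in modulus by $\min(\tau,\tau^{-1})^\alpha$. Hence the Riemann sums $\log\rho\sum_nF(\tau_n)$ converge to this integral as $\rho\downarrow1$, uniformly in $\delta$. Fix $\rho$ so that $\sum_nF(\tau_n)$ lies between two positive constants.

In every remaining triple, two indices differ by at least $L$, so one is at distance at least $L/2$ from $-\log_\rho|\delta|$. These triples contribute at most $K_\rho\rho^{-\beta L/2}|\delta|^\alpha$ in total. For large $L$, the ratio $\Gamma(u,u')/[u-u']^\alpha$ therefore lies between two positive constants.

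For $z\ne0$ with $|z_2|\le|z_1|$, set
$$g_\alpha(z,b)=\begin{cases}[z_1]^\alpha[b_2]^\alpha\,\Gamma(z_2/z_1,-b_1/b_2)&\text{if }|b_1|<2|b_2|,\\ [z_1]^\alpha[b_1]^\alpha&\text{otherwise.}\end{cases}$$
Exchange the two coordinates when $|z_2|>|z_1|$, and put $g_\alpha(0,b)=0$. Each case is a product of a condition on $z$ and a condition on $b$, so the kernel has finite rank. The arguments of $\Gamma$ stay in $[-2,2]$, which gives the bounds on $\psi,\psi'$. Multiplying by a constant finishes the proof. ∎

### B.2 Proof of Lemma 3.3

**Hyperplanes.** We first obtain (6) on all of $\mathbb R^{k+1}$ with a locally bounded map $\Phi^0$. Let $\nu,\nu'$ be unit normals of $h,h'$, and put $t=\langle\nu,x\rangle$, $t'=\langle\nu',x\rangle$.

For even $r$, use the polynomial $t'^{\,r}$. For $k=1$, use $g_{r/2}(x,\nu')^2$.

For $k=2$ and $r>1$, choose $i$ with $|\nu_i|\ge1/\sqrt3$ and put $\lambda=\nu'_i/\nu_i$. The linear form $s=t'-\lambda t$ does not involve $x_i$. Thus $s=\langle z,b\rangle$, where $z$ lists the other two coordinates of $x$ and $b$ is bounded. Let
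$$f=(t'-s/2)\,g_{r-1}(z,b)=(\lambda t+s/2)\,g_{r-1}(z,b).$$
By Young's inequality, the two expressions give
$$f\le K|t'||s|^{r-1}-\tfrac12|s|^r\le K|t'|^r,$$
$$f\ge\tfrac12|s|^r-K|t||s|^{r-1}\ge\tfrac14|s|^r-K|t|^r\ge c|t'|^r-K|t|^r.$$
The function $f$ is a combination, with bounded coefficients, of the features $x_l\psi(z)$ for the three choices of $l$ and of $i$.

**Projections.** We claim that there are $J\le Kd^{\max(1,r/2)}$ matrices $G_j\in\mathbb R^{(k+1)\times d}$ such that
$$\frac1J\sum_j\|G_jx\|^r\le K\|x\|^r,\qquad \frac1J\sum_j\sigma_{\min}(G_jE)^r\ge c\tag{12}$$
for all $x$ and all $d\times(k+1)$ matrices $E$ with orthonormal columns.

Draw the $G_j$ as independent standard Gaussian matrices. If $J\ge d^{\max(1,r/2)}$, then (A4) and Markov's inequality give the first bound, with exponent $\max(r,2)$, with probability at least $3/4$. By Jensen's inequality it then holds for both exponents $r$ and $2$.

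On this event, the map $E\mapsto J^{-1}\sum_j\min(1,\sigma_{\min}(G_jE))$ is $K$-Lipschitz in Frobenius norm. Its expectation at a fixed $E$ is a constant $c_0(k)>0$. Apply Hoeffding's inequality on a net of small constant mesh, which has at most $e^{Kd}$ elements. When $J$ is at least a large multiple of $d$, the map is everywhere at least $c_0/2$ with positive probability. A fixed fraction of the $\sigma_{\min}(G_jE)$ then exceed $c_0/4$, which proves (12).

**General dimension.** Put $\Phi(x)=J^{-1/2}(\Phi^0(G_jx))_j$. Given $h,h'$, choose hyperplanes $h_j\supset G_jh$ and $h'_j\supset G_jh'$. With $P_h$ the orthogonal projector onto $h$,
$$\operatorname{dist}(G_jx,h_j)\le\|G_j(x-P_hx)\|,$$
and likewise for $h'$. If the range of $E$ contains $h'$ and $x$, then
$$\operatorname{dist}(G_jx,h'_j)\ge\sigma_{\min}(G_jE)\operatorname{dist}(x,h'),$$
because $h'_j=G_jh'$ whenever this singular value is positive. Averaging the certificates of the pairs $(h_j,h'_j)$ and using (12) gives (6), after rescaling. ∎

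### B.3 From certificates to the guarantee (5)

Put $\Delta=\mathcal R_p(\pi,h)+\mathcal R_p(\tau,h')+\|\mathcal A(\pi)-\mathcal A(\tau)\|$. We choose $\Phi$ so that
$$\mathcal R_p(\pi,h')\le K\Delta^\gamma\tag{13}$$
for all $\pi,\tau,h,h'$. Losses are at most $1$, so we may assume $\Delta\le1$.

We have $\mathcal R_r\le\mathcal R_p^{\min(1,r/p)}$. So if $\Phi$ certifies $r$, then (7) gives $\mathcal R_r(\pi,h')\le K\Delta^{\min(1,r/p)}$. This also holds for $r=0$, with the convention $\mathcal R_0=1$.

- If Lemma 3.3 covers $r=p$, we get (13) with exponent $1$.
- If $k=2$ and $\gamma<p\le1$, choose $r\in(1,2]$ with $p/r\ge\gamma$ and use $\mathcal R_p\le\mathcal R_r^{p/r}$.
- Otherwise, concatenate features for the even exponents $p-a$ and $p-a+2$. Hölder's inequality gives
$$\mathcal R_p(\pi,h')\le\mathcal R_{p-a}(\pi,h')^{1-a/2}\,\mathcal R_{p-a+2}(\pi,h')^{a/2}\le K\Delta^{(1-a/p)(1-a/2)+a/2}=K\Delta^{\gamma(p)}.$$

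In every case $m\le Kd^{\lceil p/2\rceil}$.

The proxy (4) is continuous in $h$, so it has a minimizer $\hat h$. Taking $\tau=\pi$ and an optimal subspace $h^\star$ shows that $\mathsf R(\mathbf y,\hat h)\le\mathcal R^\star_p(\pi)+\|\mathcal A(\pi)-\mathbf y\|$. For $h=h^\star$ and $h'=\hat h$, the infimum of $\Delta$ over $\tau$ is at most twice this right-hand side. Hence (13) implies (5). ∎

## C Proof of Theorem 4.4

### C.1 Smoothing by integration along lines

We recall the classical smoothing property of the Radon transform.

**Lemma C.1.** *Let $s\ge0$, $f\in H^s(\mathbb R^2)$ and $\kappa\in C_c^\infty(\mathbb R^2\times\mathbb R^2)$. Then $w\mapsto\int_{z\in w}\kappa(z,w)f(z)\,dz_1$ belongs to $H^{s+1/2}$. The same holds with points and lines exchanged.*

*Proof.* We may assume that $f$ has compact support, contained in $|z_1|\le B$. First omit $\kappa$. If $\tilde f$ is the Fourier transform of $f$ in $z_2$, the Fourier transform of the integral in $w_2$ is
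$$\int\tilde f(z_1,\xi)e^{i\xi w_1z_1}\,dz_1.$$
As a function of $w_1$, this has spectrum in $[-B|\xi|,B|\xi|]$ and squared $L^2$ norm $2\pi|\xi|^{-1}\|\tilde f(\cdot,\xi)\|_2^2$. So the frequencies $|\xi|\ge1$ contribute a function of $H^{s+1/2}$ norm at most $K\|f\|_{H^s}$. The other frequencies contribute a smooth function, each of whose derivatives is bounded by a multiple of $\|f\|_2$.

This proves the lemma for product weights. A general $\kappa$ expands, after multiplication by fixed cutoffs, into a Fourier series of product weights. The coefficients decay rapidly, while the operator norms grow only polynomially. The exchanged statement has the same form, since the lines through $z$ are given by $w_2=z_2-z_1w_1$. ∎

### C.2 Linear relations along lines are smooth

By (A1), fix a dense $G_\delta$ set $D_0$ on which the restriction of $\varphi$ is continuous. Call a line *typical* if $D_0$ is dense in it. We use the following consequence of (A2).

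> (∗) For any comeager subset of the plane, the lines in which it is dense are comeager among all lines. They are also dense among the lines through *every* given point.

The second assertion follows by using the coordinates $(w_1,s)\mapsto z+s(1,w_1)$, $s\ne0$, around the given point $z$.

A *window* is a pair $(U,W)$ of open sets of points and of lines, such that some point of $U$ lies on some line of $W$.

**Lemma C.2.** *Let $(U,W)$ be a window and $S:U\times W\to\mathbb R^{M\times M}$ a smooth map. For open $U'\subset U$ put*
$$E(w,U')=\operatorname{span}\{S(z,w)\varphi(z):z\in D_0\cap U'\cap w\}.$$
*There are a subwindow $(U^*,W^*)$ and smooth families of orthogonal projectors $P(z)$ on $U^*$ and $Q(w)$ on $W^*$ such that:*

1. *$P(z)\varphi(z)=\varphi(z)$ for $z\in D_0\cap U^*$;*
2. *$Q(w)S(z,w)P(z)=0$ whenever $z\in w$;*
3. *for $w\in W^*$ outside a meager set, $\ker Q(w)=E(w,U')$ for every open $U'\subset U^*$ that meets $w$.*

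*Proof.* **Step 1: constant rank.** The family $E(\cdot,U')$ is l.s.c. on typical lines. Indeed, a point of $D_0\cap U'\cap w$ can be approached by points of $D_0$ on typical lines tending to $w$.

To each subwindow $(U',W')$ attach the maximum of $\dim E(w,U')$ over typical $w\in W'$. This number cannot increase when the window shrinks. Pass to a subwindow where it is minimal, equal to $r$ say. It then equals $r$ on all further subwindows.

By lower semicontinuity, we can shrink $W$ so that all its lines meet $U$ and $\dim E(w,U)=r$ for all typical $w\in W$. Let $Q_0(w)$ be the projector onto $E(w,U)^\perp$. It is continuous on the typical lines of $W$.

Take $U'$ in a countable base of $U$. Any nonempty open set of lines of $W$ meeting $U'$ contains a typical line with $\dim E(w,U')=r$. It therefore contains an open set whose typical lines all have this property. Consequently, outside a meager set of lines,
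$$E(w,U')=E(w,U)\quad\text{for every open }U'\subset U\text{ meeting }w.\tag{14}$$

**Step 2: the projector $P$.** For $z\in U$, let $F(z)$ be the sum of the ranges of $S(z,w)^{\top}Q_0(w)$ over the typical lines $w\in W$ through $z$. By (∗) and the continuity of $Q_0$, this family is l.s.c. on all of $U$. Its dimension is therefore locally constant on a dense open set $U^*\subset U$.

Let $P(z)$ be the projector onto $F(z)^\perp$. It is continuous on $U^*$. Property 1 holds because $Q_0(w)S(z,w)\varphi(z)=0$ for $z\in D_0\cap U\cap w$.

**Step 3: the projector $Q$.** For $w\in W$, let $E^*(w)$ be the sum of the ranges of $S(z,w)P(z)$ over $z\in U^*\cap w$. This family is l.s.c. on $W$.

Call $w$ *very typical* if the comeager set $D_0\setminus(\overline U\setminus U^*)$ is dense in it. For such lines $E^*(w)=E(w,U)$. The inclusion $\subset$ follows from the definition of $P$. The reverse inclusion follows from property 1 and the continuity of $\varphi$ on $D_0$.

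Very typical lines are dense, so $\dim E^*\le r$ on $W$. Hence $W^*=\{\dim E^*=r\}$ is open and contains all very typical lines of $W$. Let $Q(w)$ be the projector onto $E^*(w)^\perp$. It is continuous on $W^*$ and agrees with $Q_0$ on very typical lines. Property 2 holds by definition, and property 3 follows from (14).

The two projectors now determine each other:
$$\ker Q(w)=\sum_{z\in U^*\cap w}\operatorname{ran}\big(S(z,w)P(z)\big),\qquad \ker P(z)=\sum_{w\in W^*,\,w\ni z}\operatorname{ran}\big(S(z,w)^\top Q(w)\big).\tag{15}$$
In the second identity, $\supset$ is property 2. For $\subset$, use that very typical lines are dense among the lines through $z$, and that $Q_0$ is continuous on typical lines.

**Step 4: smoothness.** Suppose that $P\in H^s_{\rm loc}(U^*)$, and fix $w^0\in W^*$. Finitely many points of $w^0$ suffice in the first sum of (15). Choose $\chi\in C_c^\infty(U^*)$, nonnegative and positive at these points, and put
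$$G(w)=\int_{z\in w}\chi(z)\,S(z,w)P(z)S(z,w)^\top dz_1.$$
This positive semidefinite matrix is continuous in $w$, and belongs to $H^{s+1/2}_{\rm loc}$ by Lemma C.1. Its range is contained in $\ker Q(w)$, with equality at $w^0$ and hence near $w^0$.

Let $e_j(G)$ be the $j$-th elementary symmetric function of the eigenvalues of $G$. It is a polynomial in the entries. Near $w^0$ we have $e_r(G)>0$ and
$$Q=\frac1{e_r(G)}\sum_{j=0}^r(-1)^je_{r-j}(G)\,G^j.$$
By (A3), $Q\in H^{s+1/2}_{\rm loc}(W^*)$.

The second identity in (15) gives the same implication with $P$ and $Q$ exchanged. Starting from $s=0$ and iterating, both projectors belong to every $H^s_{\rm loc}$. They are therefore smooth. ∎

### C.3 Successive divisions

Start from the window $(\mathbb R^2,W_0)$, where $W_0$ is any nonempty open set of lines. We construct nested windows $(U_j,W_j)$ and smooth matrix functions $S_j$ on them. For $w\in W_j$ outside a meager set, we also construct orthogonal subspaces $V_0,\dots,V_{j-1}$ such that
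$$\Pi_jS_j(z,w)=S_j(z,w)\ \text{ on }U_j,\qquad \Pi_j\varphi(z)=t(z,w)^jS_j(z,w)\varphi(z)\ \text{ on }D_0\cap U_j.\tag{16}$$
Here $\Pi_j$ projects onto the orthogonal complement of $V_0\oplus\dots\oplus V_{j-1}$. For $j=0$, take $S_0=\Pi_0=I$.

Given $S_j$, apply Lemma C.2 and call the resulting window $(U_{j+1},W_{j+1})$. Put $V_j=\ker Q(w)$. By property 3 and (16), $V_j\subset\operatorname{ran}\Pi_j$, so $\Pi_{j+1}=Q\Pi_j$.

The smooth function $QS_jP$ vanishes where $t=0$, and the gradient of $t$ never vanishes. Hence $QS_jP=tS_{j+1}$ for a smooth $S_{j+1}$. Its range lies in that of $\Pi_{j+1}$ when $t\ne0$, and by continuity also when $t=0$. By property 1,
$$\Pi_{j+1}\varphi=t^jQS_jP\varphi=t^{j+1}S_{j+1}\varphi.$$
This completes the induction.

After $N$ steps, put $V_N=\operatorname{ran}\Pi_N$. Let $w\in W_N$ be typical, outside the meager exceptional sets, and meet $U_N$. Choose a small disc $U$, centered at a point of $D_0\cap w$ and with closure in $U_N$, such that $\varphi$ is bounded on $D=D_0\cap U$. Let $\varphi_j$ be the projection of $S_j\varphi$ onto $V_j$. Then (16) gives the expansion in (9), and property 3 gives the spanning statement.

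Thus every nonempty open set of lines contains a nonempty open set in which the failing lines are meager. The failing lines therefore form a meager set. ∎

## D Proof of the negative part of Theorem 2.2

### D.1 Proof of Lemma 4.2

Let $\pi_i,\pi'_i$ witness the ambiguity of $(q,h_i)$. Let $\sigma$ be uniform on an orthonormal basis of $q$. The distributions
$$\mu_0=\tfrac13(\sigma+\pi_0+\pi_1'),\qquad\mu_1=\tfrac13(\sigma+\pi_0'+\pi_1)$$
have the same sketch, and $\mathcal R_p(\mu_i,h_i)\le R$. Let $\hat h$ be their common output and put $\rho=\max_i\mathcal R_p(\mu_i,\hat h)$.

Choose a unit vector $\nu\in\mathbb R^{k+1}$ orthogonal to $\hat h$, so that $\operatorname{dist}(x,\hat h)\ge|\langle\nu,x\rangle|$. Put $\beta=\|P_q\nu\|$. The component $\sigma$ gives $\beta^p\le K\rho$, and $\beta\le3k\rho$ when $p=1$.

Let $n_i$ be a unit vector of $h_i\cap q^\perp$. These two vectors span the orthogonal complement of $q$ in $\mathbb R^{k+1}$. So $|\langle\nu,n_i\rangle|\ge c_1(1-\beta)$ for some $i$, where $c_1\in(0,1]$ depends only on their angle. For $x\in\mathcal Z\cap h_i$ it follows that
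$$c_1\operatorname{dist}(x,q)\le|\langle\nu,x\rangle|+2\beta.$$
Raising to the power $p$ and integrating against $\pi_i$ gives $T\le K\rho$. In the orthogonal case with $p=1$, we have $c_1=1/\sqrt2$ and $T\le\sqrt2(3+6k)\rho\le13k\rho$. ∎

### D.2 Proof of Lemma 4.3

If $\mathcal A(\pi)=\mathcal A(\pi')$, then
$$\mathcal R_p(\pi,q)-(T/R)\,\mathcal R_p(\pi',q)\le T.\tag{17}$$
This is clear when $\mathcal R_p(\pi',q)\le R$. Otherwise, mix both distributions with $\delta_0$, in the same proportion, to bring that risk down to $R$.

Let $\omega(\mathbf y)$ be the supremum of the left side of (17) subject to $\mathcal A(\pi)-\mathcal A(\pi')=\mathbf y$. It is bounded and concave on a symmetric convex set. The origin lies in the relative interior of this set, so $\omega$ has a supergradient $v$ there. Applied to Dirac masses, this gives
$$\ell_p(x,q)-T-\langle v,\Phi(x)\rangle\le(T/R)\,\ell_p(x',q)-\langle v,\Phi(x')\rangle$$
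for all $x,x'\in\mathcal Z\cap h$. Choose a constant $v_0$ between the two sides, and take $f=v_0+\langle v,\Phi\rangle$. ∎

### D.3 Proof of Lemma 4.5

Suppose that (10) has solutions $v=v(R)$ along a sequence $R\to0$. Project them onto $\operatorname{span}\varphi(D)$. By equivalence of norms, $\|v\|=O(R^{\gamma-1})$, and $v\neq0$ for small $R$. Write $v=\sum_jv_j$ with $v_j\in V_j$, and put
$$\Lambda(s)=\sum_{j=0}^Ns^j\|v_j\|.$$

Let $s=s(R)\to0$. Along a subsequence, $s^jv_j/\Lambda(s)\to g_j\in V_j$ with $\sum_j\|g_j\|=1$. Given $z\in D\cap w$ and $\tau\in\mathbb R$, choose $z_R\in D$ within $o(s)$ of $z+(0,\tau s)$. By (9),
$$\frac{\langle v,\varphi(z_R)\rangle}{\Lambda(s)}\longrightarrow\Psi(z,\tau):=\sum_{j=0}^N\tau^j\langle g_j,\varphi_j(z)\rangle.\tag{18}$$
We apply this at two scales.

**The scale $\delta=R^{1/p}$.** We claim that $\Lambda(\delta)=O(R^\gamma)$. Otherwise $\Lambda(\delta)/R^\gamma\to\infty$ along a subsequence. By (10) the numerator in (18) is $O(R^\gamma)$, so $\Psi=0$. The spanning property then forces $g_j=0$ for $j<N$. Since $N>p$, we also have $\delta^N\|v_N\|=O(R^\gamma)$, so $g_N=0$. This contradicts $\sum_j\|g_j\|=1$.

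**The scale $s=R^{a/(2p)}\ge\delta$.** Here $a>0$, because $\gamma(p)<1$. By (3),
$$(s/\delta)^{N-2}R^\gamma=s^NR^{\gamma-1}=R^{\gamma-\gamma(p)}s^p=o(s^p).$$
Hence $s^j\|v_j\|=o(s^p)$ for all $j\ne N-1$, and $R^\gamma=o(s^p)$. The lower bound in (10) at $\tau=1$ gives $\Lambda(s)\ge cs^p$.

It follows that only $g_{N-1}$ is nonzero, and that $\Psi\ge0$. By the spanning property, $\Psi(z,\tau)$ is a nonzero multiple of $\tau^{N-1}$ for some $z$. Since $N-1$ is odd, this is a contradiction. ∎

### D.4 The case $k\ge3$

Suppose that some $\gamma'>\gamma(p)$ is achievable, and fix $\gamma\in(\gamma(p),\gamma')$. Consider pairs $q\subset h\subset\mathbb R^4$ of dimensions $2$ and $3$. Definition 4.1 and Lemma 4.3 apply to them unchanged.

Fix $h$ and orthonormal coordinates on it. Put
$$\iota(z)=\frac{(z_1,z_2,1)}{\sqrt{1+\|z\|^2}},\qquad\varphi=(1,\Phi\circ\iota),\qquad q_w=\{x_2=w_1x_1+w_2x_3\}.\tag{19}$$
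The planes $q_w$ form a dense open subset of the planes of $h$. On any disc, $\operatorname{dist}(\iota(z),q_w)$ is within constant factors of $|t(z,w)|$. By Theorem 4.4 and Lemmas 4.3 and 4.5, for comeager many $q\subset h$ the pair $(q,h)$ belongs to
$$\mathcal B=\{(q,h):\ (q,h)\text{ is }(2^{-n},2^{-n\gamma})\text{-ambiguous for all large }n\}.$$

For fixed $R,T$, the ambiguous pairs form an analytic set. Indeed, they are a countable union, over the number of atoms, of projections of Borel sets. So $\mathcal B$ has the Baire property.

By (A2) for the projection to $h$, the set $\mathcal B$ is comeager. By (A2) for the projection to $q$, it contains two distinct pairs $(q,h_0)$ and $(q,h_1)$.

Add the coordinate directions $e_5,\dots,e_{k+1}$ to these three subspaces. This produces flags and preserves ambiguity. Lemma 4.2 and (2) now give $c\,2^{-n\gamma}\le K2^{-n\gamma'}$ for all large $n$, which is impossible. ∎

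### D.5 The case $k=2$, $p\le1$

Since risks are at most $1$, it suffices to exclude $\gamma=p$. Suppose that (2) holds with this exponent. Define $\iota,\varphi$ by (19) in $\mathbb R^3\subset\mathbb R^d$. Theorem 4.4 with $N=1$ gives a line $w$ and a set $D$ on which $\varphi=\varphi_0+t\varphi_1$.

Fix $\eta\in(0,1)$. Below, $K$ depends neither on $\eta$ nor on the parameter $\theta$.

By continuity, choose distinct $z^1,z^2\in D\cap w$ with $\|\varphi_1(z^1)-\varphi_1(z^2)\|\le\eta$. Choose $z^3,\dots,z^n\in D\cap w$ whose images under $\varphi$ span $V_0$. Let $\lambda$ be the affine function of the first coordinate with $\lambda(z^1)=1$ and $\lambda(z^2)=-1$. Take weights $\alpha_1=\alpha_2=1$, and $\alpha_i>0$ for $i\ge3$ with
$$\sum_{i\ge3}\alpha_i\big(1+|\lambda(z^i)|\,\|\varphi_1(z^i)\|\big)\le\eta.$$

For small $\theta>0$, the points $z^i+(0,\theta\lambda(z^i))$ lie on a line $w_\theta$. Choose $z^i_\theta\in D$ within $\theta^{2/p}$ of them. Then
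$$\sum_i\alpha_i\big(\varphi(z_\theta^i)-\varphi(z^i)\big)=u_0+u_1,$$
where $u_0\in V_0$ tends to $0$ with $\theta$, and
$$u_1=\theta\sum_i\alpha_i\lambda(z^i)\varphi_1(z^i)+o(\theta),\qquad\|u_1\|\le3\eta\theta.$$

Write $u_0=\sum_{i\ge3}\beta_i\varphi(z^i)$ with $\beta_i\to0$, and put $\beta_1=\beta_2=0$. Since $u_1\in\operatorname{span}\varphi(D)$, we can write $u_1=\int\varphi\,d(\mu-\mu')$. Here $\mu,\mu'$ are nonnegative measures of mass at most $K\eta\theta$ on a fixed finite subset of $D$. For small $\theta$, the measures
$$\sum_i(\alpha_i+\beta_i)\delta_{z^i}+\mu\qquad\text{and}\qquad\sum_i\alpha_i\delta_{z^i_\theta}+\mu'$$
are nonnegative and give $\varphi$ the same integral. In particular they have the same mass, which lies in $[2,4]$.

Normalize them and push them forward by $\iota$. The resulting distributions have the same sketch. The planes $q_w$ and $q_{w_\theta}$ show that both have optimal risk at most $K\eta\theta$. So their common output $\hat h$ has risk at most $K(\eta\theta)^p$ under both.

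Let $\nu\in\mathbb R^3$ be a unit vector orthogonal to $\hat h$. Put $b_1=(z^1,1)$, $b_2=(z^2,1)$ and $b_3=(z^1_\theta,1)$. Each corresponds to an atom of mass at least $1/4$, so $|\langle\nu,b_i\rangle|\le K\eta\theta$.

Let $\sigma>0$ be the distance between the first coordinates of $z^1$ and $z^2$. As $\theta\to0$, we have $|\det(b_1,b_2,b_3)|\sim\sigma\theta$ and $\|b_i\times b_j\|\le K\sigma$. The identity
$$\det(b_1,b_2,b_3)\,\nu=\langle\nu,b_1\rangle\,b_2\times b_3+\langle\nu,b_2\rangle\,b_3\times b_1+\langle\nu,b_3\rangle\,b_1\times b_2$$
then gives $\sigma\theta\le K\eta\,\sigma\theta$. This is false for small $\eta$, and Theorem 2.2 is proved. ∎

## E Proof of Theorem 5.1

### E.1 Lower bound

Constants in this subsection are universal. We may assume that $k^3C\varepsilon$ is below a small constant, since otherwise the bound is trivial. Suppose that (11) holds, and put
$$n=k-1\ge7,\qquad R=\varepsilon/C,\qquad T=27k\varepsilon\le\tfrac16,\qquad C'=T/R=27kC.$$

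**Many flags are unambiguous.** The map $(q,h)\mapsto(q,q\oplus h^\perp)$, with the complement taken in $\mathbb R^{k+1}$, preserves the invariant probability measure on flags. A flag and its image cannot both be $(R,T)$-ambiguous, because Lemma 4.2 would give a risk $T/(13k)>CR+\varepsilon$. The ambiguous flags, which are measurable by (A1), thus have measure at most $1/2$.

Equip $\Omega=[-n^{-1/2},n^{-1/2}]^n$ with the uniform probability measure. For $b\in\Omega$, let
$$q_b=\{(u,y)\in\mathbb R^n\times\mathbb R:\ y=\langle b,u\rangle\}\subset h=\mathbb R^k.$$
Average over rotations of $\mathbb R^{k+1}$ and apply Lemma 4.3. In suitable orthonormal coordinates, the set $G$ of those $b$ for which (8) has a solution with $q=q_b$ has measure at least $1/2$.

These solutions have supremum norm at most $C'$, and lie in a fixed space of bounded functions on $\mathcal Z\cap h$ of dimension at most $m+1$. The pairs $(b,f)$ satisfying (8) form a compact set, so there is a Borel choice $b\mapsto f_b$ on $G$. By (A5),
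$$f_b(x)=\langle\varphi(x),\psi(b)\rangle,\qquad\|\varphi\|\le1,\qquad\|\psi\|\le C'\sqrt{m+1}.$$

**An averaged profile.** Put $x(u,y)=(u,y)/4$ for $u\in\Omega$ and $y\in[-\pi,\pi)$, extended periodically in $y$. For independent $u$ uniform on $\Omega$ and $b$ uniform on $G$, let
$$F(t)=\mathbb E\,f_b\big(x(u,\langle b,u\rangle+t)\big).$$
By (8),
$$|t|/6-T\le F(t)\le C'|t|\ \text{ for }|t|\le2,\qquad |F(t)|\le T+C'|t|\ \text{ for all }t.\tag{20}$$

By Plancherel's theorem in each coordinate, the operator with kernel $e^{i\xi\langle b,u\rangle}$ has norm at most $(2n/|\xi|)^{n/2}$ on $L^2(\Omega)$. The $\xi$-th Fourier coefficient of $F$ is $\mathbb E\,e^{i\xi\langle b,u\rangle}\langle\hat\varphi(u,\xi),\psi(b)\rangle$. Here $\hat\varphi(u,\xi)$ is the Fourier coefficient of $\varphi(x(u,\cdot))$, and has norm at most $1$. Therefore
$$|\hat F(\xi)|\le2C'\sqrt{m+1}\,(2n/|\xi|)^{n/2}.\tag{21}$$

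As $n\ge7$, the function $F$ agrees almost everywhere with a $C^2$ function, which also satisfies (20). We replace $F$ by it. By (20), $F(12T)+F(-12T)-2F(0)\ge2T$. Hence
$$F''(t_0)\ge\frac1{72T}\qquad\text{for some }|t_0|\le12T.$$

**Low and high frequencies.** Fix a Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $\chi_L=L\chi(L\,\cdot)$. The last bound in (20) gives
$$|(F*\chi_L)''(t_0)|\le K(C'TL^2+C'L).$$
For $L=c_1/(C'T)$ with $c_1$ small, this is at most $1/(144T)$. Our initial assumption ensures $L\ge1$. By (21), the remaining frequencies must then satisfy
$$\frac1{144T}\le\sum_{|\xi|>L}\xi^2|\hat F(\xi)|\le KC'\sqrt{m+1}\,L^3(2n/L)^{n/2}.$$
Since $C'TL=c_1$, this yields $m+1\ge c\,(2n)^{-4}(L/2n)^{n-4}$. Substitute $L=c_1/(729k^2C\varepsilon)$ and $n-4=k-5$, and absorb the prefactor into the constant inside the power. ∎

### E.2 Upper bound

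Let $0<\varepsilon'\le\eta\le1$. Partition the unit sphere of $\mathbb R^{k+1}$ into at most $K\eta^{-k}$ Borel cells of diameter at most $\eta$. On the cone over each cell, use the features $\|x\|$, $x_i$ and $x_ix_j/\|x\|$, extended by zero.

Let $t=\langle\nu,x\rangle$ with $\|\nu\|=1$. On a cone where $t$ does not take both signs, put $f=|t|$, which is linear there. On the other cones $|t|\le\eta\|x\|$, and we put $f=t^2/(\varepsilon'\|x\|)+\varepsilon'\|x\|$. Then $f$ is a combination of the features, and
$$|t|\le f\le(\eta/\varepsilon')|t|+\varepsilon'\|x\|.$$

Average over the $J\le Kd$ projections of (12) with $r=1$, as in Section B.2. This gives $m\le Kd\eta^{-k}$ features and, for each hypothesis $h$, a vector $v_h$ with
$$\ell_1(x,h)\le\langle v_h,\Phi(x)\rangle\le K\big((\eta/\varepsilon')\,\ell_1(x,h)+\varepsilon'\big)\qquad\text{on }\mathcal Z.$$
Any $\hat h$ minimizing $\langle v_h,\mathcal A(\pi)\rangle$ within $\varepsilon'$ has risk at most $K_1\big((\eta/\varepsilon')\mathcal R_1^\star(\pi)+\varepsilon'\big)$, where $K_1=K_1(k)\ge1$. For $C\ge K_1$, take $\varepsilon'=\varepsilon/K_1$ and $\eta=C\varepsilon/K_1^2$. ∎
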